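Claude

*Autonomous unpublished manuscript*

PAPER

# A Tight Lower Bound on the Data Size Needed for Removing Deceptive Subgraphs from Random Graph Data

**SUMMARY** Haraguchi, Yagiura, Boros and Ibaraki proposed to trust the patterns mined from a data set only if a random data set of the same size contains almost no good patterns. They studied Boolean vectors and left graph mining as future work. We determine the size that their criterion demands when each example is a uniformly random graph on $n$ vertices and patterns of any size are matched up to isomorphism. For fixed frequency thresholds and class proportions, it is $(1+o(1))\,n(\log_2 n)^2/I$ as $n\to\infty$, where $I$ is an explicit mutual information. The upper bound follows from an expectation calculation like theirs. Our main result is the lower bound, which shows that not even the leading constant can be improved. Below this size, deceptive patterns exist with high probability, even among connected bipartite subgraphs. We also determine the exponential order of their number.

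***key words:*** *graph mining, deceptive patterns, random graphs, lower bounds, probabilistic analysis*

## 1. Introduction

### 1.1 Background

A pattern that is common in one class of a data set and rare in the other may reflect the source of the data, or it may be an accident of sampling. Haraguchi et al. [7] call the accidental patterns *deceptive*. As an estimate of the number of examples needed to remove them, they use the size at which a purely random data set has at most one good pattern in expectation. They bound this size from above for Boolean vectors. Their future work includes finding tighter estimates and applying the criterion to graph mining.

For graphs, two difficulties arise. First, the probability that a large pattern appears in a random example has no simple formula. Second, a large expectation need not mean that deceptive patterns exist, since the appearances of different subgraphs can be strongly correlated. The expectation might therefore overstate the needed data size. We prove that, to first order, it does not.

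### 1.2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. An *example* is a graph on $V=[n]$, that is, a Boolean vector indexed by the pairs of vertices. An $(m_1,m_0)$-*random data set* consists of $m_1$ true and $m_0$ false examples, drawn independently from the uniform distribution $G(n,1/2)$. The letter $G$ always denotes one such random graph.

As in [7], a *pattern* $r=(J,b)$ prescribes values $b\in\{0,1\}^J$ on a set $J$ of coordinates, and its *level* is $|J|$. We say that $r$ *appears* in an example if the example takes these values after some permutation of its vertices. Patterns that differ by a permutation of the vertices are counted once. If all prescribed values are 1, then $r$ is a *subgraph pattern*, and appearance is ordinary, not necessarily induced, subgraph containment.

Fix constants $0\le a_0<a_1\le1$ and $0<\rho<1$. For a data size $m$, let $m_1=\lfloor\rho m\rfloor$ and $m_0=m-m_1$. An $(a_1,a_0)$-*pattern* is one that appears in at least $a_1m_1$ true examples and at most $a_0m_0$ false examples. In a random data set, every such pattern is deceptive. Let $E_R(m)$ be their expected number, and let $M^*$ be the least $m$ with $E_R(m)\le1$. This corresponds to $M_1^*+M_0^*$ in [7].

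With $h$ the binary entropy function, put
$$
L=n(\log n)^2,\qquad c=\rho a_1+(1-\rho)a_0,\qquad I=h(c)-\rho h(a_1)-(1-\rho)h(a_0).
$$
Then $0<c<1$ and $0<I\le1$. "With high probability" means with probability tending to 1 as $n\to\infty$.

### 1.3 Description of Problems

We ask how large $M^*$ is, and whether deceptive patterns really persist up to that size. The next theorem answers both questions.

**Theorem 1:** Fix $a_1,a_0,\rho$ as above and $\varepsilon\in(0,1)$, and let $n\to\infty$.

(i) If $mI\le(1-\varepsilon)L$, then with high probability the random data set has at least $2^{L-mI-o(L)}$ $(a_1,a_0)$-patterns that are connected bipartite subgraph patterns.

(ii) If $mI\ge\varepsilon L$, then $E_R(m)\le2^{L-mI+o(L)}$.

**Corollary 1:** We have $M^*=(1+o(1))L/I$. With high probability, the number of $(a_1,a_0)$-patterns is $2^{L-mI+o(L)}$ if $\varepsilon L\le mI\le(1-\varepsilon)L$, and is zero if $mI\ge(1+\varepsilon)L$. The same holds if only subgraph patterns, or only connected ones, are counted.

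**Proof :** Combine Theorem 1 with Markov's inequality. □

For example, take $(1-\varepsilon)n(\log n)^2$ random graphs and declare the first half true. With high probability, a single connected graph is contained in every true example and in no false example. With $1+\varepsilon$ in place of $1-\varepsilon$, with high probability there is no such graph. For the thresholds $(a_1,a_0)=(0.1,0)$ used in [7] and $\rho=1/2$, the constant $1/I$ is about $19.3$.

Section 2 reviews earlier work. We prove Theorem 1(ii) in Sect. 3 and Theorem 1(i) in Sect. 4, and conclude in Sect. 5.

## 2. Related Works

For $N$ Boolean variables, Theorem 6 of [7] uses the expected number of good patterns to show that $O(N\log N)$ examples suffice. Its assumptions allow the uniform distribution. Theorem 1(i) therefore limits every extension of that theorem to graph patterns, whatever method is used to prove it.

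Riondato and Upfal [14] bounded sample sizes for itemset mining through the VC dimension. Pellizzoni [13] obtained sufficient sample sizes for subgraph mining from the VC dimension and Rademacher averages. Hanhijärvi et al. [6] and Sugiyama et al. [16] control false discoveries among subgraphs by multiple testing corrections. These works give conditions under which the output is reliable. We know of no earlier determination of even the order of the needed data size for random graphs.

In random graph theory, the closest results concern common induced subgraphs of two random graphs, studied by Chatterjee and Diaconis [2] and by Surya, Warnke and Zhu [17]. Those subgraphs have $O(\log n)$ vertices. Riordan [15] and Mossel et al. [12] study the appearance and the recovery, respectively, of one prescribed large subgraph. Here we must control exponentially many almost spanning subgraphs in a growing number of graphs, and must ensure absence as well as presence.

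Our proof uses several known ideas. Isolated vertices are the main obstruction to a matching, as in Erdős and Rényi [5], and we quantify this by switchings (see McKay [11]). Lemma 1 is a standard use of Harris's inequality, in the manner of Boppana and Spencer [1]. The marking procedure in Lemma 5 is in the spirit of Kleitman and Winston [10]. The last step follows the covering argument of rate distortion theory [4].

## 3. Upper Bound on the Needed Data Size

### 3.1 Preliminaries

Let $\mathrm{KL}(a\|x)$ be the binary relative entropy in bits. We use the following classical bounds.

**Theorem 2:** (Chernoff [3], Hoeffding [9])

(a) Let $Z$ be binomial with parameters $m$ and $x$. Then $2^{-m\mathrm{KL}(a\|x)}$ bounds $\Pr(Z\ge am)$ if $x\le a$, and bounds $\Pr(Z\le am)$ if $x\ge a$.

(b) Let $Z$ be binomial or hypergeometric. If $\mathbf EZ\ge\theta$, then $\Pr(Z\le\theta/2)\le e^{-\theta/8}$. If $\mathbf EZ\le\theta$, then $\Pr(Z\ge2\theta)\le e^{-\theta/3}$.

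(c) If $Z$ and $Z'$ are the sums of samples of equal size from a finite list of reals, taken without and with replacement respectively, then $\mathbf Ee^Z\le\mathbf Ee^{Z'}$.

### 3.2 Expected Number of $(a_1,a_0)$-Patterns

**Proof of Theorem 1(ii) :** Consider a pattern that appears in $G$ with probability $x$. Let $c'$ and $I'$ be the values of $c$ and $I$ with $m_1/m$ in place of $\rho$. Then
$$
m_1\mathrm{KL}(a_1\|x)+m_0\mathrm{KL}(a_0\|x)=mI'+m\,\mathrm{KL}(c'\|x)\ge mI-O(1).
$$
If $a_0\le x\le a_1$, Theorem 2(a) gives
$$
\Pr(\text{the pattern is an }(a_1,a_0)\text{-pattern})\le2^{-mI+O(1)}. \tag{1}
$$
If $x>a_1$, the false examples alone give a bound no larger than that for $x=a_1$. The case $x<a_0$ is symmetric. Thus (1) always holds.

Fix $\gamma>0$ and let $K=\lfloor(1+\gamma)n\log n\rfloor$. For large $n$, at most $(en^2/K)^K\le n^K\le2^{(1+\gamma)L}$ patterns have level at most $K$. We apply (1) to these.

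A pattern of level $s>K$ has $x\le n!\,2^{-s}\le2^{-\gamma s/(1+\gamma)}$. There are at most $n^{2s}$ such patterns, so their contribution to $E_R(m)$ is at most
$$
n^{2s}\,2^{m_1}\,2^{-\gamma sa_1m_1/(1+\gamma)}\le2^{-s-m}.
$$
Hence $E_R(m)\le2^{(1+\gamma)L-mI+O(1)}$ for every fixed $\gamma>0$. □

Other notions of pattern need far less data. If vertices may not be permuted, no pattern of a sufficiently large constant level is likely to be frequent once $m\ge C\log n$. Then no pattern of higher level is frequent either, and (1) disposes of the $n^{O(1)}$ remaining ones. For induced subgraphs, the same argument with a cutoff at $\lceil3\log n\rceil$ vertices shows that $O(\log^2n)$ examples suffice with high probability. Theorem 1(i) shows that ordinary subgraph mining needs exponentially more examples than either.

## 4. Lower Bound on the Needed Data Size

### 4.1 Preliminaries

A function or event is *increasing* if adding edges cannot decrease it, and *decreasing* if adding edges cannot increase it.

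**Theorem 3:** (Harris [8]) If $f$ is increasing and $g$ is decreasing, then $\mathbf E[f(G)g(G)]\le\mathbf Ef(G)\,\mathbf Eg(G)$.

**Lemma 1:** Let $\mathcal U$ be a nonempty family of edge sets on $V$, and let $A$ be the event that $U\subseteq G$ for some $U\in\mathcal U$. For every increasing $f$,
$$
\mathbf E[f(G)\mid A]\le\max_{U\in\mathcal U}\mathbf Ef(G\cup U).
$$

**Proof :** Order $\mathcal U$ and partition $A$ according to the first member $U$ contained in $G$. Given $U\subseteq G$, the other edges are independent, and the absence of all earlier members is decreasing. Apply Theorem 3 to those edges. □

Lemma 1 reduces correlations between patterns to the effect of adding edges to $G$. We will construct almost $2^L$ patterns, each appearing with probability about $c$, such that adding a fixed sparse graph affects very few of them.

Fix $0<\delta<1/100$, and put $\beta=\delta/4$ and $\alpha=\beta/100$. Let $d$ be the integer for which $\mu=n2^{-d}$ lies in $(\frac\alpha2\ln n,\ \alpha\ln n]$. Define
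$$
p=e^{-\mu},\qquad k=\left\lfloor\frac{(1-2\delta)np}{\ln n}\right\rfloor,\qquad t_0=\lceil(1-3\delta)n\rceil,\qquad T=\lfloor(1-\delta)n\rfloor,
$$
$$
\Delta_0=2nd/k,\qquad\Delta=n^{2\alpha},\qquad w=\lceil n/\ln^2n\rceil,\qquad\zeta=ne^{-w}.
$$
Throughout, $n$ is sufficiently large. Then
$$
d=(1-o(1))\log n,\qquad n^{-\alpha}\le p\le n^{-\alpha/2},\qquad n^{\alpha/2}\le n/k\le\Delta_0\le n^{\alpha+o(1)},
$$
and $\zeta\le n^{-10}e^{-2np}$. All asymptotic estimates below are uniform in the sequences, maps, graphs and families concerned.

### 4.2 Construction of Patterns

Let $D_1,\dots,D_T$ be $d$-element subsets of $[k]$. For $t\le T$, let $H_t$ be the bipartite graph with *core* $[k]$ and *outer vertices* $k+1,\dots,k+t$, in which $k+j$ has neighborhood $D_j$. A *placement* is an injection $\varphi:[k]\to V$. We call the sequence *regular* if it has the following properties.

**(P1)** $|D_j\cap D_{j'}|\le2$ for $j\ne j'$. Every $i\in[k]$ lies in at most $\Delta_0$ of the sets, and in more than $d$ of the first $t_0$ sets.

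**(P2)** For every $M\subseteq[k]$ with $|M|\le(1-\beta)k$, at most $|M|$ indices $j$ satisfy $|D_j\setminus M|<\beta d/2$.

**(P3)** For every placement $\varphi$, with $Z=\{i:\varphi(i)\ne i\}$ and $s=|Z|$:

- (a) if $1\le s\le k/100$, at least $40sn/k$ indices $j\le t_0$ satisfy $\varphi(D_j)\ne D_j$ and $|D_j\cap Z|\le d/2$;
- (b) if $s>k/100$, at most $n/5$ indices $j$ satisfy $|\varphi(D_j)\setminus D_{j'}|<\beta d$ for some $j'$.

**Lemma 2:** A $1-o(1)$ fraction of all sequences are regular. For a regular sequence and $t\ge t_0$, the graph $H_t$ is connected.

**Proof :** Choose the sets independently and uniformly. Some two share three elements with probability at most $n^2d^6/k^3=o(1)$. The rest of (P1) follows from Theorem 2(b).

For (P2), the empty set is trivial. Fix $M$ of size $s=xk\ge1$, and let $\pi=\Pr(|D_j\setminus M|<\beta d/2)$. If $x\ge1/16$, then $\pi\le e^{-\beta d/8}\le n^{-\beta/8}$. If $x<1/16$, then $\pi\le2^dx^{d/2}\le256x^22^{-d}$. So (P2) fails for some set of size $s$ with probability at most
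$$
\binom ks\binom ns\pi^s\le\left(\frac{e^2n\pi}{kx^2}\right)^s=(o(1))^s,
$$
and these bounds sum to $o(1)$.

For (P3)(a), fix $\varphi$ and put $x=s/k$. By concavity, $D_j$ meets $Z$ with probability at least $1-(1-x)^d\ge99x$. It meets $Z$ and satisfies $\varphi(D_j)=D_j$ with probability at most $sd^2/k^2=o(x)$. Also $\Pr(|D_j\cap Z|>d/2)\le2^dx^{d/2}=o(x)$. Thus the number of suitable indices is binomial with mean at least $80xn$, and it is below $40xn$ with probability at most $e^{-10sn/k}$. At most $n^{2s}$ placements move $s$ points, so a union bound applies.

For (P3)(b), fix $\varphi$ and reveal the sets in order. Call $j$ *suspicious* in either of two cases:

- $|\varphi(D_j)\setminus D_j|<\beta d$;
- for some $j'<j$, the set $D_j$ has at least $d/2$ elements in $\varphi(D_{j'})$ or in $\varphi^{-1}(D_{j'})$.

The first case has probability $o(1)$. Indeed, with probability $1-o(1)$ we have $|D_j\cap Z|\ge d/200$, and no $i\in D_j\cap Z$ has $\varphi(i)\in D_j$. The second case has conditional probability at most $2n2^d(d/k)^{d/2}=o(1)$, whatever the earlier sets are. Hence at least $n/10$ indices are suspicious with probability at most $2^n(o(1))^{n/10}\le e^{-n}$. This permits a union bound over the at most $n^k=e^{o(n)}$ placements. If $|\varphi(D_j)\setminus D_{j'}|<\beta d$, then $\max\{j,j'\}$ is suspicious. By (P1), each $j'$ has this relation to at most one $j$. This proves (P3)(b).

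Finally, if $H_t$ were disconnected, some component would have a core part $M$ with $1\le|M|\le k/2$. By (P1), that component has more than $d|M|$ edges, and so more than $|M|$ outer vertices. This contradicts (P2). □

From now on, all sequences are regular.

### 4.3 Probabilistic Analyses on a Single Placement

Fix a placement $\varphi$. Call the vertices of $V\setminus\varphi([k])$ *rows*. For a row $v$ and $i\in[k]$, the *entry* $(v,i)$ is 1 if $v\varphi(i)\in G$, and 0 otherwise. Let $N_j$ be the set of rows whose entries on $D_j$ are all 1. Then $\varphi$ *extends* to a copy of $H_t$ in $G$ exactly when $N_1,\dots,N_t$ have distinct representatives.

**Lemma 3:** Let $\Xi$ be the event that one of the following holds:

- some $S\subseteq[T]$ with $|S|\ge w$ has $|\bigcup_{j\in S}N_j|\le|S|+1$;
- for some $j$, the union of the sets $N_{j'}$ with $D_{j'}\cap D_j\ne\emptyset$ has at least $w$ rows.

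Then $\Pr(\Xi)\le e^{-w}$.

**Proof :** Fix $S$ of size $yn$. The number of sets $N_j$, $j\in S$, containing a given row has mean $y\mu$. By (P1), its variance is at most $y\mu(1+4d\Delta_02^{-d})\le2y\mu$. By the Cauchy–Schwarz inequality, it is zero with probability at most $(1+y\mu/2)^{-1}$.

In the first case, this number is zero for all rows outside some set of $yn+1$ rows. There are at least $\delta n/2$ such rows, and they are independent. So the probability of the first case for this size is at most
$$
n\exp\!\Big(n\Big[2y\ln\frac ey-\frac\delta2\ln\Big(1+\frac{y\mu}2\Big)\Big]\Big). \tag{2}
$$
We have $y\ln(e/y)=o(\ln(1+y\mu/2))$ uniformly for $\ln^{-2}n\le y\le1$. For $y\ge\mu^{-1/2}$ this is clear. For smaller $y$, concavity gives $\ln(1+y\mu/2)\ge y\sqrt\mu$, while $\ln(e/y)=O(\ln\ln n)$. Thus (2) is $\exp(-\Omega(n/\ln n))$, and we may sum over the sizes.

In the second case, each row lies in the union independently with probability at most $d\Delta_02^{-d}\le n^{-1/2}$. This case has probability at most $n(e\sqrt n/w)^w$. □

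To handle added and revealed edges, we generalize the matching problem. A *system* has a set of indices in $[T]$. For each index $j$ and row $v$, either the pair $(j,v)$ is *barred* or it has a *requirement* $Q(j,v)\subseteq D_j$. The row is *ordinary* for $j$ if its requirement is $D_j$, and *special* otherwise, including when it is barred. We allow at most $n^{3\alpha}$ special rows for each index.

A *candidate* for $j$ is an unbarred row whose entries on $Q(j,v)$ are all 1. A *solution* assigns distinct candidates to all indices. An index is *demanding* if each of its requirements has at least $\beta d/4$ elements.

The probability that a system is solvable can be as small as $e^{-\Theta(np)}$. The next lemma nevertheless estimates the relative effect of one more index.

**Lemma 4:** Let $B$ be the event that a given system is solvable, and let $j$ not be one of its indices.

(a) Suppose that no pair is barred, except that one row $v_0$ may be barred for all indices. Let $N$ be $N_j$ with $v_0$ removed, if there is such a row. Let $C$ be the event that $B$ holds and every solution uses all rows of $N$. Let $F$ be an event preserved when entries outside row $v_0$ change from 1 to 0. Then
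$$
\Pr(C\cap F)\le(1+o(1))\Pr(B\cap F\cap\{N=\emptyset\})+\zeta .
$$

(b) If $j$ is added to any system as a demanding index, the enlarged system is solvable with probability at most $(1-(1-o(1))p)\Pr(B)+\zeta$.

**Proof :** (a) On $B$, call a row *essential* if every solution uses it. We first show that there are fewer than $w$ essential rows outside $\Xi$.

Fix a solution $\sigma$, and let $S$ be the set of indices assigned to essential rows. Suppose that some $j'\in S$ has an inessential candidate $v$. Comparing $\sigma$ with a solution avoiding $v$ gives an alternating path, possibly of length zero, from $v$ to a row unused by $\sigma$. Switching along a final segment of the path frees any chosen row on it, so the path avoids $\sigma(j')$. We may therefore switch along the whole path and then move $j'$ to $v$. This frees $\sigma(j')$, a contradiction. Hence $|\bigcup_{j'\in S}N_{j'}|\le|S|+1$, and $|S|<w$ outside $\Xi$.

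Now give each graph in $C\cap F$ one unit of mass, and fix a solution for it. Each $v\in N$ is assigned to some index $j'$. Choose $d-2$ elements of $D_j\setminus D_{j'}$, and replace the entries of $v$ there by any string other than all ones. Do this for all $v\in N$, and divide the mass equally among the $(2^{d-2}-1)^{|N|}$ resulting graphs.

Each resulting graph $G'$ lies in $B\cap F\cap\{N=\emptyset\}$. Only edges were deleted, so the original set $N$ consists of essential rows of $G'$. Moreover, $G'$ and that set determine the original graph. If $G'$ has $u$ essential rows, it thus receives mass at most
$$
\sum_i\binom ui(2^{d-2}-1)^{-i}=(1-2^{2-d})^{-u}.
$$
This is $1+o(1)$ outside $\Xi$, and is always at most $e^{5\mu}\le n$. All graphs are equally likely, so (a) follows from Lemma 3.

(b) Give each graph in $B$ one unit of mass, and fix a solution for it. For each candidate $v$ of $j$, take the set $Q(j,v)\setminus D_{j'}$ if $v$ is assigned to $j'$, and the set $Q(j,v)$ if $v$ is unused. Replace the entries of $v$ on this set by any string other than all ones, and divide the mass equally among the results. In a resulting graph $G'$ the solution survives, and $j$ has no candidate. The original graph is determined by $G'$ and the original set of candidates.

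The set taken in row $v$ has size at least $\beta d/4-2$ if $v$ is special for $j$, and at least $d-2$ if it is ordinary. In the latter case the size is $d$, unless $v$ is a candidate in $G'$ for some $j'$ with $D_{j'}\cap D_j\ne\emptyset$. If $G'\notin\Xi$, there are at most $w+d\Delta_0n^{3\alpha}\le2w$ such rows. Summing over the possible sets of candidates, we see that $G'\notin\Xi$ receives mass at most
$$
(1-2^{-d})^{-n}\,(1-2^{2-d})^{-2w}\,(1-2^{2-\beta d/4})^{-n^{3\alpha}}=\frac{1+o(1)}p .
$$
Replacing $2w$ by $n$ shows that every graph receives at most $n$. Therefore
$$
\Pr(B)\le(1+o(1))p^{-1}\Pr(B\text{ holds and }j\text{ has no candidate})+\zeta,
$$
which implies (b). □

Discarding the other indices and applying (b) repeatedly, we obtain
$$
\Pr(\text{a system with at least }g\text{ demanding indices is solvable})\le2e^{-(1-o(1))pg}. \tag{3}
$$

Let $q_t$ be the probability that a given placement extends to $H_t$, with $q_0=1$. We have $\Pr(N_t=\emptyset)=(1+o(1))p$. So Lemma 4(a) and Theorem 3 give $q_{t-1}-q_t\le(1+o(1))pq_{t-1}+\zeta$. By induction $q_t\ge e^{-2pt}$, and the term $\zeta$ is negligible. Together with Lemma 4(b), this gives
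$$
q_t/q_{t-1}=1-(1+o(1))p. \tag{4}
$$
Let $Y_t(G)$ be the number of placements that extend to $H_t$, and let $\lambda_t=\mathbf EY_t(G)$. There are $\exp((1-2\delta+o(1))np)$ placements. Hence (4) implies
$$
\lambda_{t_0}\to\infty,\qquad\lambda_T\to0. \tag{5}
$$

### 4.4 Probabilistic Analyses on Added Edges

Call a graph $U$ on $V$ *sparse* if it has maximum degree at most $\Delta$ and at most $n\ln^4n$ edges. Any union of at most $\ln^2n$ copies of graphs from Sect. 4.2 is sparse. Call an event $\Gamma$ *admissible* if it is decreasing, is invariant under permutations of $V$, and has probability at least $n^{-3}$. The sure event is admissible.

Fix $t_0\le t\le T$. A placement $\varphi$ extends to $H_t$ in $G\cup U$ exactly when the system $\mathcal A(U,\varphi)$ is solvable, where $\mathcal A(U,\varphi)$ has indices $[t]$ and requirements
$$
Q(j,v)=\{i\in D_j:v\varphi(i)\notin U\}.
$$
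For sparse $U$, each index has at most $d\Delta$ special rows.

**Lemma 5:** For every sparse $U$ there is a set $\Phi$ of at most $n^{2\beta k}$ placements such that, for every admissible $\Gamma$,
$$
\sum_{\varphi\notin\Phi}\Pr(\varphi\text{ extends in }G\cup U\text{ but not in }G\mid\Gamma)\le n^{-\alpha/5}\lambda_t .
$$

**Proof :** *Step 1.* Fix $\varphi$. We claim that
$$
\Pr(|N_j|\le1\mid\Gamma)\le3n^{-\alpha/3}. \tag{6}
$$
Take $\lfloor k/d\rfloor$ disjoint $d$-subsets of $[k]$. For each, consider the event that at most one row is all ones on it. These events are independent, and each has probability $(1+o(1))(1+\mu)p\le n^{-\alpha/3}$. By Theorem 2(b), the fraction that occur exceeds $2n^{-\alpha/3}$ with probability at most $n^{-4}$. By symmetry, the left side of (6) is the expectation of this fraction given $\Gamma$. This proves (6).

*Step 2.* Put $\kappa=n^{-\alpha/4}$ and
$$
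\theta_j=\min\Big\{1,\sum_{v\text{ special for }j}2^{-|Q(j,v)|}\Big\},\qquad\theta(\varphi)=\sum_{j\le t}\theta_j .
$$
Let $A_j$ be the event of solvability when indices $1,\dots,j$ have the requirements of $\mathcal A(U,\varphi)$ and all rows are ordinary for the remaining indices. Then $A_0\subseteq\dots\subseteq A_t$, and we must bound $\Pr(A_t\setminus A_0\mid\Gamma)$. We claim that
$$
\Pr(A_j\setminus A_{j-1}\mid\Gamma)\le\kappa\theta_j\Pr(A_{j-1}). \tag{7}
$$

Delete index $j$ from the system defining $A_j$, and define $B$ and $C$ as in Lemma 4(a). Then $C=B\setminus A_{j-1}$ and $\Pr(C)\le2p\Pr(B)+\zeta$. Since $\Pr(A_{j-1})\ge q_t\ge e^{-2np}$, we get $\Pr(B)\le2\Pr(A_{j-1})$. Lemma 4(a) with $F=\Gamma$, followed by Theorem 3 and (6), gives
$$
\Pr(C\cap\Gamma)\le2\Pr(B)\Pr(\Gamma\cap\{N_j=\emptyset\})+\zeta\le\kappa\Pr(A_{j-1})\Pr(\Gamma).
$$
As $A_j\setminus A_{j-1}\subseteq C$, this proves (7) when $\theta_j=1$.

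On $A_j\setminus A_{j-1}$, a solution assigns some special row $v$ to $j$. Let $K_v$ be the event that $v$ is a candidate for $j$. Define $B_v$ and $C_v$ as $B$ and $C$, but with row $v$ barred. Then $K_v\cap C_v$ holds, since otherwise $A_{j-1}$ would hold. The events $K_v$ and $B_v$ are increasing and independent, and $B_v\subseteq B$. Lemma 4(a) with $F=K_v\cap\Gamma$, Theorem 3 and (6) give
$$
\begin{aligned}
\Pr(C_v\cap K_v\cap\Gamma)&\le2\Pr(B_v)\Pr(K_v)\Pr(\Gamma\cap\{|N_j|\le1\})+\zeta\\
&\le\kappa\,2^{-|Q(j,v)|}\Pr(A_{j-1})\Pr(\Gamma).
\end{aligned}
$$
Summing over $v$ completes the proof of (7).

For the sure event, (7) gives $\Pr(A_j)\le q_t\prod_{i\le j}(1+\kappa\theta_i)$. Substituting this in (7) and summing over $j$, we obtain
$$
\Pr(A_t\setminus A_0\mid\Gamma)\le q_t\,(e^{\kappa\theta(\varphi)}-1). \tag{8}
$$

*Step 3.* Let $\ell=\lceil3/\alpha\rceil$. Start with all of $[k]$ unmarked. While some $D_j$ has $\ell$ unmarked elements whose images under $\varphi$ have a common neighbor in $U$, mark those elements, making choices by a fixed rule. Let $M=M(\varphi)$ be the final marked set. Then
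$$
|Q(j,v)|\ge|D_j\setminus M|-\ell\qquad\text{for all }j,v. \tag{9}
$$
For a uniformly random placement, the procedure lasts at least $g$ steps with probability at most $(n^2d^\ell)^g(2\Delta/n)^{\ell g}\le n^{-(1-3\alpha)\ell g}$. Hence
$$
\Pr\nolimits_\varphi(|M|\ge s)\le n^{-(1-3\alpha)s}\qquad(s\ge0). \tag{10}
$$
Let $\Phi=\{\varphi:|M|>(1-\beta)k\}$. By (10), $|\Phi|\le n^{(\beta+3\alpha)k}\le n^{2\beta k}$.

For $\varphi\notin\Phi$, divide the indices into three groups.

- Those with $|D_j\setminus M|<\beta d/2$ contribute at most $|M|$ to $\theta(\varphi)$, by (P2).
- The others with $D_j\cap M\ne\emptyset$ contribute at most $\Delta_0|M|\,n^{3\alpha}2^{\ell-\beta d/2}\le|M|$, by (9).
- Those with $D_j\cap M=\emptyset$ contribute at most $2^{\ell-d}\Delta_0\sum_i\deg_U\varphi(i)$, again by (9).

Since $2^{-d}\Delta_0=2\mu d/k$, it follows that
$$
\theta(\varphi)\le2|M|+S(\varphi),\qquad S(\varphi)=\frac{\ln^3n}{k}\sum_{i\in[k]}\deg_U\varphi(i).
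$$
By (10), $\mathbf E_\varphi e^{4\kappa|M|}=1+O(n^{-1/2})$. The average degree of $U$ is at most $2\ln^4n$. So Theorem 2(c), with $e^x\le1+2x$ on $[0,1]$, gives $\mathbf E_\varphi e^{2\kappa S}\le\exp(8\kappa\ln^7n)$. By the Cauchy–Schwarz inequality,
$$
\mathbf E_\varphi\big[e^{\kappa(2|M|+S)}-1\big]=O(\kappa\ln^7n)\le n^{-\alpha/5}.
$$
Summing (8) over $\varphi\notin\Phi$ proves the lemma. □

We say that $\varphi$ *fits* $U$ if $\mathcal A(U,\varphi)$ has fewer than $\delta n$ demanding indices. By (3) and the choice of $k$, a placement that does not fit extends in $G\cup U$ with probability at most $n^{-\delta k}$. By Theorem 3, conditioning on an admissible $\Gamma$ does not increase this probability. Therefore
$$
\sum_{\varphi\in\Phi\text{ not fitting }U}\Pr(\varphi\text{ extends in }G\cup U\mid\Gamma)\le n^{-\delta k/2}. \tag{11}
$$

**Lemma 6:** For $t_0\le t\le T$, we have $\mathbf EY_t^2\le(1+o(1))\lambda_t(1+\lambda_t)$. Consequently,
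$$
(1-o(1))\frac{\lambda_t}{1+\lambda_t}\le\Pr(H_t\text{ appears in }G)\le\lambda_t. \tag{12}
$$

**Proof :** Apply Lemma 1 to the event that a given placement extends. By symmetry, $\mathbf EY_t^2\le\lambda_t\,\mathbf EY_t(G\cup U)$, where $U=H_t$. By Lemma 5, the placements outside $\Phi$ contribute at most $(1+o(1))\lambda_t$ to $\mathbf EY_t(G\cup U)$. The identity contributes at most 1. We show that the others contribute $o(1)$. Let $s\ge1$ be the number of points moved by $\varphi$.

Suppose that $s>k/100$. If $j$ is not demanding, then $|Q(j,v)|<\beta d/4$ for some row $v$, which must be a vertex of $H_t$. By (P3)(b), outer vertices $v$ account for at most $n/5$ indices. For a core vertex $v$, let $M_v$ be the preimage under $\varphi$ of its neighborhood in $U$. Then $|M_v|\le\Delta_0$, so by (P2) the vertex $v$ accounts for at most $|M_v|$ indices. Also $\sum_{v\in[k]}|M_v|\le kd=o(n)$. Thus $\varphi$ does not fit $U$, and (11) applies.

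Suppose that $s\le k/100$. Keep only $g=\lceil40sn/k\rceil$ indices supplied by (P3)(a). For such an index $j$, at least $d/2$ points of $D_j$ are fixed by $\varphi$. So (P1) gives $|Q(j,v)|\ge d/2-2$ for every row $v\ne k+j$. If $k+j$ is a row, then $Q(j,k+j)$ is nonempty, and we reveal one entry of row $k+j$ in this set. Call $j$ *blocked* if that entry is 0 or if $k+j$ is not a row. The revealed entries lie in different rows. Hence at least $g/4$ indices are blocked, except with probability $e^{-g/16}$.

Condition on the revealed entries. Remove the revealed ones from all requirements, and bar every pair whose requirement contains a revealed zero. The resulting system depends only on unrevealed entries. It has at most $d\Delta+d\Delta_0\le n^{3\alpha}$ special rows for each index. Each requirement has lost at most one element, so every blocked index is demanding. As $pg/4\ge10s\ln n$, (3) shows that $\varphi$ extends in $G\cup U$ with probability at most
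$$
e^{-g/16}+2n^{-9s}\le3n^{-9s}.
$$
These placements contribute at most $\sum_{s\ge1}3n^{2s-9s}=o(1)$.

This proves the moment bound. The Cauchy–Schwarz and Markov inequalities then give (12). □

### 4.5 Bound on $M^*$

For each regular sequence, take the least $t\ge t_0$ such that $H_t$ appears with probability at most $c$. By (5) and (12), it exists and satisfies $t_0<t\le T$. Let $\mathcal F$ be the family of the resulting graphs $H_t$, regarded as labeled graphs.

By (12), $\lambda_t=O(1)$ for the chosen $t$. By (4), the appearance probabilities of $H_{t-1}$ and $H_t$ differ by at most $\lambda_{t-1}-\lambda_t=O(p)$. So every member of $\mathcal F$ satisfies
$$
\Pr(H_t\text{ appears in }G)=c-o(1),\qquad c-o(1)\le\lambda_t=O(1). \tag{13}
$$
By Lemma 2, at least half of all sequences of length $t_0$ extend to a regular sequence. Hence
$$
|\mathcal F|\ge\frac12\binom kd^{t_0}\ge2^{(1-4\delta)L}. \tag{14}
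$$

Call $H\in\mathcal F$ *close* to a sparse graph $U$ if some placement for $H$ fits $U$. This relation is unchanged when the vertices of $U$ are permuted.

**Lemma 7:** At most $2^{2\delta L}$ members of $\mathcal F$ are close to a given sparse $U$. For every other $H\in\mathcal F$ and every admissible $\Gamma$,
$$
\Pr(H\text{ appears in }G\cup U\text{ but not in }G\mid\Gamma)=O(n^{-\alpha/5}).
$$

**Proof :** The second assertion follows from Lemma 5, (11) and (13).

To specify a close member, give $t$, a fitting placement $\varphi$, the demanding indices, and their sets $D_j$. For each other index, give a row $v$ with $|Q(j,v)|<\beta d/4$, the set $Q(j,v)$, and the remaining elements of $D_j$. Those elements are mapped to neighbors of $v$ in $U$, so each has at most $\Delta$ possibilities. The number of descriptions is at most
$$
n\cdot n^k\cdot2^n\cdot n^{\delta nd}\cdot\big(nd\,n^{\beta d/4}\Delta^d\big)^n=2^{(\delta+\beta/4+2\alpha+o(1))L}\le2^{2\delta L}.\qquad□
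$$

The next theorem says that a new example splits any large subfamily in nearly the proportion $c:(1-c)$.

**Theorem 4:** Let $\mathcal S\subseteq\mathcal F$ be a fixed family with $|\mathcal S|\ge2^{3\delta L}$, and let $W(G)$ be the fraction of its members that appear in $G$. Put $\eta=\min\{c/20,(1-c)/2\}$. Then, uniformly in $\mathcal S$,
$$
\mathbf E|W-c|=o(1),\qquad\Pr(\eta\le W\le1-\eta)\ge1-n^{-2}.
$$

**Proof :** By Lemma 7 and (13), $\mathbf EW(G\cup U)\le c+o(1)$ for every sparse $U$. Let $\nu\le\ln^2n$. Any given $\nu-1$ members of $\mathcal S$ all appear exactly when $G$ contains a union of copies of them, and such a union is sparse. Applying Lemma 1 and averaging over these members gives $\mathbf EW^\nu\le(c+o(1))\mathbf EW^{\nu-1}$. Taking $\nu=\lfloor\ln^2n\rfloor$, we obtain, for each fixed $\gamma>0$,
$$
\Pr(W\ge c+\gamma)\le\Big(\frac{c+o(1)}{c+\gamma}\Big)^\nu\le n^{-3}. \tag{15}
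$$
Since $\mathbf EW=c-o(1)$, this also gives $\mathbf E|W-c|=o(1)$.

For the lower tail, let $\nu=\lceil(9/c)\ln n\rceil$, and draw $H^1,\dots,H^\nu$ independently and uniformly from $\mathcal S$. By Lemma 7, none is close to another, except with probability $\nu^22^{-\delta L}$. Fix such a choice, and let $\Gamma_j$ be the event that none of $H^1,\dots,H^j$ appears.

Suppose that $\Pr(\Gamma_{j-1})\ge n^{-3}$, so that $\Gamma_{j-1}$ is admissible. For every copy $U$ of $H^j$, Lemma 7 gives
$$
\Pr(G\cup U\in\Gamma_{j-1})\ge(1-O(\nu n^{-\alpha/5}))\Pr(\Gamma_{j-1}).
$$
Apply Lemma 1 to the negative of the indicator of $\Gamma_{j-1}$. For every placement $\varphi$, we get
$$
\Pr(\Gamma_{j-1}\mid\varphi\text{ extends to }H^j)\ge(1-o(1))\Pr(\Gamma_{j-1}).
$$
Let $Y$ count the placements that extend to $H^j$, and let $\lambda=\mathbf EY$. The last inequality gives $\mathbf E[Y\mid\Gamma_{j-1}]\ge(1-o(1))\lambda$. Theorem 3 gives $\mathbf E[Y^2\mid\Gamma_{j-1}]\le\mathbf EY^2$. By the Cauchy–Schwarz inequality, Lemma 6 and (13),
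$$
\Pr(Y>0\mid\Gamma_{j-1})\ge(1-o(1))\frac\lambda{1+\lambda}\ge\frac c3 .
$$
It follows that $\Pr(\Gamma_\nu)\le\max\{n^{-3},(1-c/3)^\nu\}=n^{-3}$. Averaging over $H^1,\dots,H^\nu$ gives $\mathbf E(1-W)^\nu\le2n^{-3}$. Hence
$$
\Pr(W\le c/20)\le2n^{-3}(1-c/20)^{-\nu}=O(n^{-3+9/19}).
$$
Together with (15), this proves the theorem. □

**Proof of Theorem 1(i) :** Take any fixed $\delta<\varepsilon/100$. Divide the data set into $K=\lceil2\log(1/\eta)/(\delta I)\rceil$ blocks, splitting each class as evenly as possible. Consider a block with $u_1$ true and $u_0$ false examples, and put $u=u_1+u_0$. Then $u_1=\rho u+O(1)$ and $u\log(1/\eta)\le\delta L$.

Let $\mathcal S\subseteq\mathcal F$ be independent of this block, with $|\mathcal S|\ge2^{4\delta L}$. We claim that, with high probability, at least $|\mathcal S|2^{-uI-o(L)}$ members of $\mathcal S$ appear in exactly $\lceil a_1u_1\rceil$ true and $\lfloor a_0u_0\rfloor$ false examples of the block.

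Call $z\in\{0,1\}^u$ a *target* if it has these numbers of ones on the true and false examples. Each target has $cu+O(1)$ ones, and the number of targets is
$$
2^{u[\rho h(a_1)+(1-\rho)h(a_0)]+O(\log n)}. \tag{16}
$$

Fix a target $z$ and reveal the examples in order. Let $\mathcal S_i$ consist of the members whose appearances in the first $i$ examples agree with $z$. Let $W_i$ be the fraction of $\mathcal S_{i-1}$ that appears in example $i$. Stop if $W_i\notin[\eta,1-\eta]$. Until we stop, the current family has size at least $\eta^u|\mathcal S|\ge2^{3\delta L}$ and is independent of the next example, so Theorem 4 applies.

We therefore stop with probability at most $un^{-2}=o(1)$, and the sum of $|W_i-c|$ over the steps performed has expectation $o(L)$. The ratio $|\mathcal S_i|/|\mathcal S_{i-1}|$ is $W_i$ if $z_i=1$, and $1-W_i$ otherwise. The logarithm is Lipschitz on $[\eta,1-\eta]$. Thus, with probability $1-o(1)$ uniformly in $z$,
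$$
|\mathcal S_u|\ge|\mathcal S|\,2^{-uh(c)-o(L)}. \tag{17}
$$
By Markov's inequality, with high probability (17) holds for at least half of the targets. Different targets give disjoint subfamilies. So (16) and (17) prove the claim.

Start with $\mathcal F$ and apply the claim to the $K$ blocks in turn, keeping the members that it supplies. The number $K$ is constant. By (14), with high probability the family always has size at least
$$
2^{(1-4\delta)L-mI-o(L)}\ge2^{4\delta L},
$$
so every application is valid. Each final member is an $(a_1,a_0)$-pattern of the whole data set. It is bipartite, and it is connected by Lemma 2. An isomorphism class contains at most $n!=2^{o(L)}$ members. Hence there are at least $2^{L-mI-5\delta L}$ distinct patterns. As $\delta$ can be arbitrarily small, the theorem follows. □

## 5. Conclusion

For uniformly random graphs, with fixed frequency thresholds and class proportions, deceptive patterns disappear at data size $(1+o(1))\,n(\log_2n)^2/I$. The expectation criterion of [7] identifies this size correctly to first order. No finer analysis can lower it, and neither can a restriction to connected bipartite subgraphs.

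The result is asymptotic, and the patterns in the lower bound use almost all $n$ vertices. The proof shows that they exist but gives no efficient way to find them. It remains open up to what data size a polynomial-time miner can find deceptive subgraphs, and what the threshold is for sparse random graphs.
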